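# Exact learning curve of the Bayesian tensor estimator: Sparse completion at overcomplete ranks without restricted strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact limiting risk of the Bayes estimator for noisy completion of a tensor of order $K\ge3$ with random CP factors. The sample size is proportional to the number of parameters, and a vanishing fraction of the entries is observed. The rank may diverge at any rate below the order of the generic rank, so it may far exceed the side lengths. The sampling density is arbitrary. The in-sample and out-of-sample accuracies are given by an explicit variational formula. For Gaussian factors, equal side lengths and uniform sampling, nothing can be learned below a sharp threshold, and this threshold tends to the number of parameters as the noise vanishes. The optimal curve is attained without knowing the rank or the law of the factors, and the Gaussian law is least favorable.

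## 1 Introduction

A tensor of size $M_1\times\dots\times M_K$ and CP-rank $d$ has about $dM$ parameters, where $M=\sum_kM_k$. Suzuki (2014) proved that a Gaussian prior on the factors gives prediction error of order $dM/n$, up to logarithmic factors, with no strong convexity assumption on the design. In his experiments, the errors for different sizes and ranks fell on one curve after scaling by the number of parameters. He asked whether the logarithm can be removed.

The question behind this observation is what the curve is. A bound with a logarithm says nothing when $n$ is a constant multiple of $dM$, although that is where the tensor becomes learnable. A bound with an unspecified constant cannot locate the transition either.

We compute the curve when the factors are drawn from the prior. For example, take Gaussian factors, equal side lengths, uniform sampling, entries of variance one and noise of variance $\sigma^2$. If $n/(dM)\to\alpha$, then, outside a countable set of $\alpha$, the out-of-sample error converges to $1-q^K$, where $q\in[0,1)$ minimizes
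$$
-\log(1-q)-q+\alpha\log(\sigma^2+1-q^K).
$$
The general result has the following properties.

- It holds for **every rank with $d\to\infty$ and $d=o(M^{K-1})$**. The upper limit cannot be relaxed.
- It holds for **every sampling density**, including unbounded densities and densities that vanish on most entries.
- It gives the risk at **all but a vanishing prior fraction of true tensors**, and shows that the predictive distribution is asymptotically Gaussian.
- **Adaptation** to the rank and the factor law costs nothing, even in the constant.

Two features distinguish this problem from spiked tensor models. Each observation has a signal-to-noise ratio of order one, so we need the whole posterior law of an entry, not just its variance. Also, when $d\gg M$, the $d\times d$ overlap matrix of a factor has rank at most $M$ and cannot be close to a nonzero multiple of the identity. Our main step is a conditional central limit theorem that handles both difficulties.

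To our knowledge, this is the first rigorous exact risk formula for completing higher-order tensors of growing rank from a vanishing fraction of their entries.

## 2 Problem settings

We observe $D_n=\{(e_l,Y_l)\}_{l=1}^n$, where $e_l$ is a position in the tensor and
$$
Y_l=A^*_{e_l}+\sigma\xi_l,\qquad \xi_l\sim N(0,1)\ \text{independently}.
$$

**Assumption 1.** The order $K\ge3$ and $\sigma>0$ are fixed. As $M\to\infty$,
$$
M_k/M\to\gamma_k>0,\qquad d\to\infty,\qquad d/M^{K-1}\to0,\qquad n/(dM)\to\alpha\in(0,\infty).
$$

**Assumption 2.** The positions are independent copies of $e(\zeta)=(\lceil M_1\zeta_1\rceil,\dots,\lceil M_K\zeta_K\rceil)$, where $\zeta$ has a fixed probability density $p$ on $[0,1]^K$.

Let $P$ be the law of $e(\zeta)$. The in-sample and out-of-sample errors are measured by
$$
\|A\|_n^2=\frac1n\sum_{l=1}^nA_{e_l}^2,\qquad \|A\|_{L_2(P)}^2=\mathrm E_{e\sim P}A_e^2 .
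$$

**Example 1. Uniform sampling.** If $p=1$, the out-of-sample error is the mean squared error over the whole tensor.

**Example 2. Structural missingness.** In a user × item × context table, some groups of items may never be offered to some groups of users. Then $p$ vanishes on a set of positive measure, and $\|\cdot\|_{L_2(P)}$ does not control the Frobenius norm even on rank-one tensors.

## 3 Bayesian tensor estimator

Each index $v$ of each mode carries a row $u_v\in\mathbb R^d$. Let $U^{(k)}$ collect the rows of mode $k$, and let $U=(U^{(1)},\dots,U^{(K)})$. The tensor is
$$
A^*_e=\frac1{\sqrt d}\sum_{r=1}^d\prod_{v\in e}u_{v,r}.
$$

**Assumption 3.** The $u_{v,r}$ are independent with a fixed symmetric sub-Gaussian law $\nu$ of variance one. They are independent of the positions and the noise.

We study the posterior mean $\hat A=\mathrm E[A^*\mid D_n]$. For $\nu=N(0,1)$, the prior is Suzuki's prior conditional on the rank, with his scale parameter set to $\sigma_{\rm p}^2=d^{1-1/K}$. A prior on the rank is added in Section 4.3.

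## 4 Learning curve analysis

Let $\mathrm{mmse}(\rho)$ be the Bayes risk for estimating $u\sim\nu$ from $\sqrt\rho\,u+\xi$. Let $\varrho:[0,1)\to[0,\infty)$ be the inverse of $\rho\mapsto1-\mathrm{mmse}(\rho)$. Define
$$
\varphi(q)=\frac12\int_0^q\varrho(y)\,dy,\qquad \psi_s(f)=\frac12\log\big(1+s(1-f)\big),\qquad \psi=\psi_{1/\sigma^2}.
$$
For Gaussian factors, $\varphi(q)=\frac12(-\log(1-q)-q)$.

For measurable functions $q_k:[0,1]\to[0,1)$, put $f_q(\zeta)=\prod_kq_k(\zeta_k)$ and
$$
\Phi_\alpha(q)=\sum_{k=1}^K\gamma_k\int_0^1\varphi(q_k)+\alpha\int p\,\psi(f_q),\qquad \mathcal I(\alpha)=\inf_q\Phi_\alpha(q).
$$

### 4.1 Information in the sample

**Theorem 1.** Under Assumptions 1–3, the mutual information satisfies
$$
\frac{I(U;D_n)}{dM}\longrightarrow\mathcal I(\alpha).
$$

Appendix A contains the proof. The function $\mathcal I$ is concave. We call $\alpha$ *regular* if $\mathcal I$ is differentiable at $\alpha$, which excludes at most countably many values.

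**Lemma 1.** If $\alpha$ is regular, there is a function $f_\alpha$ such that $f_q\to f_\alpha$ in $L_1(p)$ whenever $\Phi_\alpha(q)\to\mathcal I(\alpha)$.

### 4.2 In-sample and out-of-sample predictive accuracy

The next theorem identifies $f_\alpha(\zeta)$ as the fraction of the variance of the entry at $\zeta$ that is learned. Set
$$
R_{\rm in}(\alpha)=\int p\,\frac{\sigma^2(1-f_\alpha)}{\sigma^2+1-f_\alpha},\qquad R_{\rm out}(\alpha)=\int p\,(1-f_\alpha).
$$

**Theorem 2.** Suppose Assumptions 1–3 hold and $\alpha$ is regular. Then, in $L_1$ with respect to the law of $U$,
$$
\mathrm E\big[\|\hat A-A^*\|_n^2\mid U\big]\to R_{\rm in}(\alpha),\qquad \mathrm E\big[\|\hat A-A^*\|_{L_2(P)}^2\mid U\big]\to R_{\rm out}(\alpha).
$$
For a new observation $Y$ at $e(\zeta)$,
$$
\mathrm E\,\mathrm{KL}\Big(\mathrm{law}(Y\mid D_n,\zeta)\ \Big\|\ N\big(\hat A_{e(\zeta)},\,\sigma^2+1-f_\alpha(\zeta)\big)\Big)\to0 .
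$$
Moreover, $R_{\rm in}(\alpha)\le2\sigma^2\log(2K)/\alpha$ for every $p$ and $\nu$.

Thus no logarithm of $n$ or $M$ appears, whatever the sampling density. In the basic case the curve can be described further.

**Corollary 1.** Let $p=1$, $\gamma_k=1/K$ and $\nu=N(0,1)$. For regular $\alpha$, we have $R_{\rm out}=1-q^K$, where $q$ minimizes $\varphi(q)+\alpha\psi(q^K)$. Define
$$
\alpha_c=\min_{0<q<1}\frac{-\log(1-q)-q}{-\log\big(1-q^K/(1+\sigma^2)\big)} .
$$

1. If $\alpha<\alpha_c$, then $R_{\rm out}=1$, so no estimator asymptotically improves on the zero tensor. The risk jumps downward at $\alpha_c$.
2. We have $\alpha_c>1$, and $\alpha_c\to1$ as $\sigma\to0$.
3. If $\alpha>1$ is fixed and $\sigma\to0$, or $\sigma$ is fixed and $\alpha\to\infty$, then $1-q^K=(1+o(1))\,\sigma^2/(\alpha-1)$.

Lemma 1, Theorem 2 and Corollary 1 are proved in Appendix B. At low noise, learning is therefore all or nothing at $n=dM$. Above this point the error is approximately $\sigma^2dM/(n-dM)$, as for least squares in a Gaussian linear model with $dM$ coefficients. For $K=3$ and $\sigma=1$, the formula gives $\alpha_c\approx2.68$, where the risk drops from $1$ to about $0.63$.

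The condition $d=o(M^{K-1})$ is necessary. In the setting of Corollary 1 with $\alpha<\alpha_c$, the formula gives $\mathcal I(\alpha)=\alpha\psi(0)$. If $d\ge cM^{K-1}$, however, a positive fraction of the observations repeat an earlier position. Each of these adds at most $\frac12\log(1+1/(1+\sigma^2))<\psi(0)$ to the information, so the formula fails.

### 4.3 Adaptivity to the rank and the factor law

Let $(\nu_j)_{j\ge1}$ be dense, in the Wasserstein distance $W_2$, among the laws in Assumption 3. Give the pair $(d,\nu_j)$ prior weight $2^{-d-j}$. For $l<n$ and a position $e$, take the predictive mean under this prior, given $D_l$, of a new observation at $e$ clipped to $[-1/\varepsilon,1/\varepsilon]$. Let $\tilde A^\varepsilon_e$ be its average over $(1-\varepsilon)n\le l<n$. This estimator does not use $d$, $\nu$ or $p$.

**Theorem 3.** Under Assumptions 1–3, let
$$
\tilde R=\limsup_{\varepsilon\to0}\limsup_{M\to\infty}\mathrm E\|\tilde A^\varepsilon-A^*\|^2_{L_2(P)} .
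$$
If $\alpha$ is regular for $\nu$, then $\tilde R=R_{\rm out}(\alpha)$. If $\alpha$ is regular for the Gaussian law, then $\tilde R\le R^{\rm Gauss}_{\rm out}(\alpha)$ for every $\nu$.

Appendix C contains the proof. No estimator beats $R^{\rm Gauss}_{\rm out}$ when the factors are Gaussian. In this sense, the Gaussian curve is the exact minimax risk over unknown factor laws.

## 5 Related works

Suzuki (2014) gives finite-sample bounds for a fixed true tensor and general regression designs. Law et al. (2021) give design-free prediction bounds for matrices, and Ghadermarzy et al. (2017) give sample complexity bounds for tensor completion. These results concern orders of magnitude. Yoshida and Watanabe (2023) bound the leading constant of the Bayes generalization error when the tensor size is fixed and $n\to\infty$.

Exact limits for fully observed tensors of fixed rank were proved by Lesieur et al. (2017), Barbier, Macris and Miolane (2017), and Chen, Mourrat and Xia (2022); see also Morsi and Rahman (2026). Reeves (2020) and Barbier, Ko and Rahman (2024) allow slowly growing rank for fully observed matrices.

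The closest work is that of Cavaliere et al. (2025), which follows the matrix calculations of Kabashima et al. (2016). They use the non-rigorous replica method to study symmetric CP completion with a sample size proportional to the number of parameters. Their side length grows faster than every power of the rank. The prediction that a scalar replica-symmetric potential governs this regime is theirs. Theorem 1 proves its $K$-mode version for Gaussian noise, and extends it to non-uniform sampling and all diverging ranks $d=o(M^{K-1})$.

Our proof uses several earlier ideas. Reeves and Pfister (2019) computed information increments in linear regression through a conditional central limit theorem. The telescoping in Lemma 5 is a form of the pinning argument of Montanari (2008), and its two-replica criterion is that of Diaconis and Freedman (1984). The last step combines the Hamilton–Jacobi viewpoint (Dominguez and Mourrat, 2023) with the adaptive paths and Liouville argument of Barbier and Macris (2019). The new parts are the decoupling of data-dependent probes (Lemma 3), the small-box argument (Lemma 5), and their combination in Proposition 1.

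## 6 Conclusion and discussions

For random factors of diverging rank, the accuracy of Bayesian tensor completion depends on $n$ and $d$ only through $n/(dM)$. We computed the curve for every sampling density and showed that it is attained adaptively.

The results concern typical tensors, so they do not remove the logarithm from Suzuki's bound for every fixed tensor. They do not cover a misspecified prior, or his rank penalty, which is exponential in $dM$. They also give no efficient algorithm. The work of Barak and Moitra (2016) suggests that efficient methods need many more samples under uniform sampling.

## Appendix A. Proof of Theorem 1

Constants $C$ do not depend on $M$, and $\operatorname{avg}$ denotes a uniform average. Every new noise variable is standard Gaussian and independent of what precedes it. A *replica* given some data is a conditionally independent copy. Products of factor entries, their replicas and their conditional means have bounded moments of every order. We use this without comment to pass from $L_1$ to $L_2$ convergence. Facts (F1)–(F4) are stated in Appendix D.

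### A.1 Reduction and side observations

We prove a slightly more general statement. Take finitely many $s_j>0$ and integrable functions $\lambda_j\ge0$. Put $\bar\alpha=\sum_j\int\lambda_j$ and $n=\lfloor\bar\alpha dM\rfloor$. Each observation independently draws $(j,\zeta)$ with density $\lambda_j(\zeta)/\bar\alpha$ and returns $\sqrt{s_j}A^*_{e(\zeta)}+\xi$. The list of pairs $(j,e(\zeta))$ is the observed *design* $\mathcal X$. We claim that
$$
\frac{I(U;D_n)}{dM}\to\inf_q\Big\{\sum_k\gamma_k\int\varphi(q_k)+\sum_j\int\lambda_j\psi_{s_j}(f_q)\Big\}.\tag{1}
$$

One observation changes the information by at most $\max_js_j/2$. Both sides of (1) are therefore asymptotically Lipschitz in the $\lambda_j$ for the $L_1$ norm. So we may assume that the $\lambda_j$ are constant on the cubes of a fixed grid.

A *block* $b$ is the set of indices of one mode in one grid interval. Write $\beta_b=\lim|b|/M$. After changing $o(n)$ observations, positions are uniform within each product of $K$ blocks. Minimizing pointwise in one mode at a time shows that we may take $q$ in (1) to have a constant value $q_b$ on each block.

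A *cell* $c$ is either a block or a *product cell* $b_2\times\dots\times b_K$, with $b_k$ a block of mode $k$. For $e\in c$, let $w_e\in\mathbb R^d$ be the coordinatewise product of the rows $u_v$, $v\in e$. For a product cell, $A^*_{(i,e)}=u_i\cdot w_e/\sqrt d$.

For $\tau\ge0$ and $t=(t_c)\ge0$, let $D=D(\tau,t)$ consist of $\lfloor\tau n\rfloor$ observations and the side observations
$$
\sqrt{t_cM/|c|}\;w_e+\xi_{c,e}\qquad(e\in c,\ \text{all cells }c).
$$
We write all the outputs together as $z=\Psi(U)+\xi$. Put
$$
\bar w_e=\mathrm E[w_e\mid D],\qquad \eta_e=w_e-\bar w_e .
$$
The model is invariant under permutations of the components $r$, and of the indices within a block. It is also invariant under changing the sign of one component in two modes. Choosing one of these modes in $c$ and the other outside it gives
$$
\mathrm E\,\bar w_e\bar w_e^\top=f_c^M(t)\,I_d\qquad(e\in c)\tag{2}
$$
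for a number $f_c^M(t)\in[0,1]$, which is nondecreasing in every coordinate of $t$.

Let $I_M(\tau,t)=I(U;D)/(dM)$. By (F1), $I_M$ is concave in each $t_c$, with derivative $(1-f_c^M)/2$. Pass to a subsequence along which $I_M$ converges locally uniformly to a Lipschitz function $I_\infty$. It suffices to identify $I_\infty(1,0)$.

Until Section A.7, fix $(\tau,t)$ with $t>0$ at which $I_\infty$ is differentiable in $t$. Put $f_c=1-2\partial_{t_c}I_\infty$, and write $q_b=f_b$ for blocks. Concavity gives
$$
f_c^M(t)\to f_c,\qquad \lim_{\delta\downarrow0}\limsup_Mf_c^M(t+\delta\mathbf 1_c)=f_c.\tag{3}
$$

Fix an index $i$ of mode 1. Let $D^-$ be $D$ with the outputs involving $u_i$ deleted and the design retained. This changes the information by $O(d)$, so (2) and (3) hold for $D^-$ and product cells, with the same limits $f_c$. **Sections A.2–A.5 therefore also apply to $D^-$ and product cells.**

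Given a cell, write $\theta$ for its rows and $f=f_c$. A random variable $T$ is *negligible* if $I(\theta;T\mid D)=o(dM)$.

### A.2 Stability

**Lemma 2.** If $T$ is negligible, then
$$
\operatorname*{avg}_{e\in c}\mathrm E\big|\mathrm E[\eta_e\mid D,T]\big|^2=o(d),\qquad
\operatorname*{avg}_{e,r,r'}\mathrm E\big(\mathrm E[\eta_{er}\eta_{er'}\mid D,T]\big)^2\to0 .
$$
For a block, also $\operatorname{avg}_{v,v',r}\mathrm E\,\mathrm{Cov}(u_{vr},u_{v'r}\mid D)^2\to0$.

*Proof.* Let $Z$ be a further side observation of $c$ with strength $\delta$. By (F1),
$$
\frac{\delta dM}2\big(1-f_c^M(t+\delta\mathbf 1_c)\big)\le I(\theta;Z\mid D)\le I(\theta;T\mid D)+\frac{\delta M}2\operatorname*{avg}_e\mathrm E\big|w_e-\mathrm E[w_e\mid D,T]\big|^2 .
$$
The first claim follows from (3) and Pythagoras' theorem.

Next let $T_r=(u_{vr}+\xi_v)_v$, which carries information $O(M)$. Form $\tilde w_{er}$ from these noisy entries. Its conditional mean given $(U,D,T)$ is $w_{er}$, so
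$$
\mathrm E[\eta_{er}\eta_{er'}\mid D,T]=\mathrm E\big[(\tilde w_{er}-\bar w_{er})\,\mathrm E[\eta_{er'}\mid D,T,T_r]\ \big|\ D,T\big].
$$
The first claim applies to $(T,T_r)$, uniformly in $r$. Cauchy–Schwarz then gives the second claim. The last claim follows in the same way by revealing the noisy row $u_{v'}+\xi$, which carries information $O(d)$. ∎

### A.3 Decoupling a data-dependent probe

We will use one elementary inequality twice. Suppose that $x$ and $\hat x$ are isotropic, and that each is separately independent of a random matrix $\Sigma\succeq0$. By Cauchy–Schwarz,
$$
\mathrm E(x-\hat x)^\top\Sigma(x-\hat x)\le2\big(\mathrm E|x-\hat x|^2\big)^{1/2}\big(\mathrm E\|\Sigma\|_F^2\big)^{1/2}.\tag{4}
$$

Let $H$ be a random variable, and let $\omega=(\omega_1,\omega_2)$ be independent auxiliary randomness. A vector-valued map $\Theta(U)$ is *tame* if:

- its coefficients are functions of $(H,\mathcal X,\omega)$ and are jointly independent of $U$;
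- it is affine in each $U^{(k)}$, with linear part $L_k$ satisfying $\mathrm E\|L_k^\top L_k\|_F^2\le CdM$.

The map $\Psi$ is tame. For the side observations, $L_k^\top L_k$ is diagonal and its entries have bounded second moments. For the sampled entries, sum the squared inner products of the rows of $L_k$. A pair of positions contributes zero unless it shares the mode-$k$ index. If it does, its expected contribution is at most $C/d$ for distinct positions and at most $C$ for equal ones. Hence the total is at most
$$
\frac Cd\,\mathrm E\#\{\text{pairs sharing the mode-}k\text{ index}\}+C\,\mathrm E\#\{\text{pairs of equal positions}\}.\tag{5}
$$
The two counts are $O(d^2M)$ and $O(n+n^2/M^K)=O(dM)$.

A *probe* is an additional observation $z'=\Psi'(H,U,\omega)+\xi'$, in which $\omega_1$ is revealed and $\omega_2$ is hidden. We require $\mathrm E|\Psi'|^2\le CdM$. We also require a bounded number of tame maps $\Theta_l$ such that, for all $U$ and $\hat U$,
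$$
|\Psi'(H,U,\omega)-\Psi'(H,\hat U,\omega)|^2\le\sum_l|\Theta_l(U)-\Theta_l(\hat U)|^2 .
$$
Define
$$
\Lambda(H)=\mathrm E\,\mathrm{KL}\big(\mathrm{law}(z'\mid D,H,\omega_1)\,\big\|\,N(0,I)\big).
$$

**Lemma 3.**

(a) If $I(H;U,\xi,\mathcal X)=o(dM)$, there is a copy $(\hat U,\hat\xi)$ of $(U,\xi)$, independent of $(H,\mathcal X,\omega)$, such that $\mathrm E|\xi-\hat\xi|^2=o(dM)$ and $\mathrm E|\Theta(U)-\Theta(\hat U)|^2=o(dM)$ for every tame $\Theta$.

(b) Suppose that $H$ is conditionally independent of $U$ given $D$, and $I(H;D)=o(dM)$. Let $\tilde H$ be a copy of $H$ independent of everything else. Then every probe satisfies
$$
\Lambda(H)\le\Lambda(\tilde H)+o(dM).
$$

*Proof.* (a) Apply (F2) with conditioning variable $(H,\mathcal X)$, in the order $U^{(1)},\dots,U^{(K)},\xi$. Each hybrid
$$
(U^{(1)},\dots,U^{(k)},\hat U^{(k+1)},\dots,\hat U^{(K)})
$$
has the law of $U$ and is independent of the coefficients of $\Theta$. The values of $\Theta$ at consecutive hybrids differ by $L_k(U^{(k)}-\hat U^{(k)})$. Here $L_k$ is independent of each of $U^{(k)}$ and $\hat U^{(k)}$. Apply (4) with $\Sigma=L_k^\top L_k$ and sum over $k$.

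(b) The noise $\xi$ is determined by $(U,D)$, so $I(H;U,\xi,\mathcal X)=I(H;D)$ and part (a) applies.

For a deterministic value $h$, let $\mathcal L_h(z,z')$ be the log density of the outputs given $(\mathcal X,\omega_1)$, relative to the standard Gaussian law. Define $\mathcal L(z)$ in the same way without the probe. Then
$$
\Lambda(H)=\mathrm E\mathcal L_H(z,z')-\mathrm E\mathcal L(z),
$$
and likewise for $\tilde H$.

The function $\mathcal L_h$ is a log-Laplace transform, so it is convex. By the conditional independence of $H$ and $U$, the gradient $\nabla\mathcal L_H(z,z')$ is the posterior mean of $(\Psi,\Psi')$. Its mean square is thus at most $CdM$.

Compute $(\hat z,\hat z')$ from $(\hat U,\hat\xi)$, keeping $H,\mathcal X,\omega,\xi'$ unchanged. Convexity, Cauchy–Schwarz and part (a) give
$$
\mathrm E\mathcal L_H(z,z')\le\mathrm E\mathcal L_H(\hat z,\hat z')+o(dM)=\mathrm E\,g(H,\mathcal X)+o(dM),
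$$
where $g(h,\mathcal X)=\mathrm E[\mathcal L_h\mid\mathcal X]$ is computed for deterministic $h$. This equals half the expected signal energy minus the mutual information for the design $\mathcal X$. Replacing one element of $\mathcal X$ changes it by at most a constant, uniformly in $h$. By (F3), $\mathrm Eg(H,\mathcal X)\le\mathrm Eg(\tilde H,\mathcal X)+o(dM)$. ∎

### A.4 Concentration of overlaps

Put $m=\lceil d^{1/(K-1)}\rceil$. Assumption 1 gives $m=o(M)$. A *small box* $S$ in a product cell is a product of independent uniform $m$-element subsets of its blocks. It contains at least $d$ positions but involves only $o(M)$ rows.

If $\tilde w_e$ is formed from rows with added Gaussian noise of variance at most one, then independence gives
$$
\mathrm E\Big\|\operatorname*{avg}_{e\in S}\tilde w_e\tilde w_e^\top\Big\|_F^2\le C(d+d^2/|S|)\le Cd.\tag{6}
$$
The same bound holds for $w_e$. By Jensen's inequality, it also holds for $\bar w_e$.

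**Lemma 4.**

(a) For every cell, $|\bar w_e|^2/d\to f$ in $L_2$.

(b) For a product cell $a=b_2\times\dots\times b_K$, we have $f_a=\prod_{k\ge2}q_{b_k}$.

(c) For a product cell, $Q=\operatorname{avg}_e\bar w_e\bar w_e^\top$ satisfies $\mathrm E\|Q-fI\|_F^2=o(d)$.

*Proof.* Let $H$ be as in Lemma 3(b), and let $B_e=B_e(H)$ be symmetric matrices of bounded operator norm. We first show that
$$
\operatorname*{avg}_e\mathrm E\operatorname{Tr}B_e(\bar w_e\bar w_e^\top-fI)=o(d).\tag{7}
$$
By linearity, assume $0\preceq B_e\preceq I$. Use the probe with signal $(\sqrt{\delta M/|c|}\,B_e^{1/2}w_e)_{e\in c}$. Its increments are dominated by those of the tame map with $B_e=I$. The divergence from $N(0,I)$ is at least half the squared mean, so
$$
\Lambda(H)\ge\frac{\delta M}2\operatorname*{avg}_e\mathrm E\,\bar w_e^\top B_e\bar w_e .
$$
Given $\tilde H$, the probe is a degraded version of a side observation of strength $\delta$. By (F1), $\Lambda(\tilde H)$ is half the mean square of the posterior mean of the signal, averaged over probe strengths from zero to full. Jensen's inequality and (2) give
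$$
\Lambda(\tilde H)\le\frac{\delta M}2f_c^M(t+\delta\mathbf 1_c)\operatorname*{avg}_e\mathrm E\operatorname{Tr}B_e .
$$
Lemma 3(b) and (3) give the upper bound in (7). Replacing $B_e$ by $I-B_e$ gives the lower bound. By truncation, (7) also holds for diagonal $B_e$ whose entries have bounded second moments.

Now draw two replicas of $U$ given $D$, and add unit Gaussian noise to each. Denote the results by $\tilde u,\tilde u'$, with products $\tilde w,\tilde w'$. A set of $N$ of these noisy entries, selected independently of the data, has mutual information at most $N/2$ with $D$.

(a) Let $H$ be one uniformly chosen component $r$ of both noisy replicas. Take $B_e=\tilde w_{er}\tilde w'_{er}I$. Then $\mathrm E[B_e\mid D]=(|\bar w_e|^2/d)I$, and (7) gives $\mathrm E(|\bar w_e|^2/d)^2\to f^2$. The mean of $|\bar w_e|^2/d$ tends to $f$, so (a) follows.

(b) For a block $b$, let $H$ be one uniformly chosen row $v'\in b$ of both noisy replicas. Take $B_v=\mathrm{diag}_r(\tilde u_{v'r}\tilde u'_{v'r})$. Then (7) gives $\operatorname{avg}_{v,v',r}\mathrm E\,\bar u_{vr}^2\bar u_{v'r}^2\to q_b^2$.

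Let $u'$ be a replica of $u$, and put $\Gamma_{b,r}=\operatorname{avg}_{v\in b}u_{vr}u'_{vr}$. Its mean tends to $q_b$. By the last claim of Lemma 2,
$$
\mathrm E\Gamma_{b,r}^2=\operatorname*{avg}_{v,v'}\mathrm E\big(\mathrm E[u_{vr}u_{v'r}\mid D]\big)^2\to q_b^2 .
$$
So $\Gamma_{b,r}\to q_b$, and $f_a^M=\mathrm E\prod_{k\ge2}\Gamma_{b_k,r}\to\prod_{k\ge2}q_{b_k}$.

(c) Let $H$ consist of a small box $S$ and its rows in both noisy replicas. Then $I(H;D)=O(md)=o(dM)$. Let $\hat Q$ be the symmetric part of $\operatorname{avg}_{e\in S}\tilde w_e\tilde w_e'^\top$. We have $\mathrm E[\hat Q\mid D]=Q$. Also $\mathrm E\|\hat Q\|_F^2\le Cd$, by (6) and the inequality $\|X^\top Y\|_F^2\le\|X^\top X\|_F\|Y^\top Y\|_F$.

Split $\hat Q=B+B'$ spectrally, where $B$ keeps the eigenvalues of modulus at most $y$. Then $\operatorname{Tr}|B'|\le\|\hat Q\|_F^2/y$.

The matrix $W=\operatorname{avg}_ew_ew_e^\top$ satisfies $Q\preceq\mathrm E[W\mid D]$ and
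$$
\mathrm E\|W-I\|_F^2\le d^2/|c|+Cd/M=o(d).
$$
Consequently,
$$
\mathrm E|\operatorname{Tr}B'(Q-fI)|\le\mathrm E\operatorname{Tr}\big(|B'|(\mathrm E[W\mid D]+I)\big)\le Cd/y+o(d).
$$
Apply (7) to $B$ and then let $y\to\infty$. This gives $\mathrm E\operatorname{Tr}Q(Q-fI)=o(d)$. Since $\mathrm E\operatorname{Tr}(Q-fI)=o(d)$, part (c) follows. ∎

### A.5 A conditional central limit theorem

Put $J=\lfloor\sqrt{M/m}\rfloor$, so that $J\to\infty$. The next lemma shows that a projection of $\eta_e$ stays Gaussian even after many observations in the same direction.

**Lemma 5.** Consider a product cell. Let $T$ be negligible, and let $O$ satisfy $I(\theta;O\mid D,T)\le Cd\sqrt J$. Let $x\sim\nu^{\otimes d}$ be a function of $O$ that is independent of $(\theta,D,T)$. For an independent uniform $e$ in the cell,
$$
\mathrm{law}\big(x\cdot\eta_e/\sqrt d\ \big|\ D,T,O,e\big)\to N(0,1-f)
$$
weakly in probability.

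*Proof.* Draw independent small boxes $S_1,\dots,S_J$. Let $V_j$ consist of $S_j$ and its rows with added Gaussian noise of variance $J^{-2}$. The chain rule gives
$$
\sum_{j=1}^JI(O;V_j\mid D,T,V_{<j})\le I(O;\theta\mid D,T)\le Cd\sqrt J .
$$
Fix $j$ whose term is at most $Cd/\sqrt J$. Write $S=S_j$ and $T'=(T,V_{<j},O)$. The boxes carry information $O(Jmd\log J)=o(dM)$, so $T'$ is negligible.

Let $(\theta',V_j')$ be a replica of $(\theta,V_j)$ given $(D,T',S)$. Put $H=(D,T,V_{<j},V_j,V_j')$. The vector $x$ is independent of $(D,T,V_{<j},S)$. Given these variables and $O$, the two noisy boxes are independent. Hence
$$
I(x;H)\le2I(O;V_j\mid D,T,V_{<j})=o(d).
$$
By (F2), there is $\hat x\sim\nu^{\otimes d}$, independent of $H$, with $\mathrm E|x-\hat x|^2=o(d)$.

Take $e$ uniform in $S$. It is then uniform in the cell and independent of $(\theta,D,T')$. Let $\tilde w_e,\tilde w_e'$ be formed from $V_j,V_j'$, and put $\eta_e'=w_e'-\bar w_e$.

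Each of the three families $(\tilde w_e)_{e\in S}$, $(\tilde w'_e)_{e\in S}$ and $(\bar w_e)_{e\in S}$ is independent of $\hat x$. Each is also independent of $x$. For the second family, this holds because $(x,V_j')$ has the law of $(x,V_j)$. Thus (4), (6) and the bound $\mathrm E|w_e-\tilde w_e|^2=o(d)$ give
$$
\frac1{\sqrt d}\big(x\cdot\eta_e,\ x\cdot\eta_e'\big)-\frac1{\sqrt d}\big(\hat x\cdot(\tilde w_e-\bar w_e),\ \hat x\cdot(\tilde w_e'-\bar w_e)\big)\to0\quad\text{in }L_2 .
$$

Lemma 2 applied to $T'$ gives $\eta_e\cdot\eta_e'/d\to0$. Applied with no extra variable, it gives $\bar w_e\cdot\eta_e/d\to0$. Since $|w_e|^2/d\to1$, Lemma 4(a) gives $|\eta_e|^2/d\to1-f$, and the same holds for $\eta_e'$.

Lyapunov's theorem, conditionally on $(H,e)$, now shows that the pair above converges in law to $N(0,(1-f)I_2)$. The coordinates of the first pair are conditionally i.i.d. given $(D,T',e)$. Expanding the square therefore gives, for each real $y$,
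$$
\mathrm E\Big|\mathrm E\big[\exp(\mathrm iy\,x\cdot\eta_e/\sqrt d)\mid D,T',e\big]-\exp\big(-y^2(1-f)/2\big)\Big|^2\to0 .
$$
By Jensen's inequality, we may remove $V_{<j}$ from the conditioning. ∎

### A.6 The information in one more observation

**Proposition 1.** Let $i$ lie in a block $b$ of mode 1, and let $e$ be uniform in a product cell $a$. For every $s>0$,
$$
I\big(U;\sqrt sA^*_{(i,e)}+\xi\mid D,e\big)\to\psi_s(q_bf_a).
$$

*Proof.* Write $q=q_b$ and $f=f_a$. In this proof, $\bar w_e$, $\eta_e$ and $Q$ refer to $D^-$.

*Step 1. The posterior law as a mixture.* Let $\pi=\mathrm{law}(u_i\mid D)$, and let $x^1,\dots,x^L$ be replicas from $\pi$, with $L$ fixed. Lemmas 2 and 4(a), applied to $D$ and $b$, show that the first two moments of $x^1\cdot x^2/d$ tend to $q$ and $q^2$. Thus
$$
x^l\cdot x^{l'}/d\to q\quad(l\ne l'),\qquad |x^l|^2/d\to1.\tag{8}
$$
Each $x^l$ separately is independent of $D^-$, because $u_i$ is.

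Apply Lemma 5 to $D^-$, with no $T$, with $x=u_i$, and with $O$ consisting of $u_i$ and the deleted outputs. It shows that $\mathrm{law}(A^*_{(i,e)}\mid D,e)$ is asymptotically
$$
\int N\big(x\cdot\bar w_e/\sqrt d,\ 1-f\big)\,\pi(dx).\tag{9}
$$

*Step 2. The upper bound.* The mean of (9) has second moment $\mathrm E(x^1)^\top Qx^2/d$. By Lemma 4(c) and the independence of $x^2$ and $D^-$, we have $\mathrm E|(Q-fI)x^2|^2=o(d)$. So this second moment tends to $qf$. The expected posterior variance tends to $1-qf$, and (F1) gives the upper bound.

*Step 3. Decoupling the replicas from $D^-$.* In the notation of (F4), the information equals
$$
s/2-\mathrm E\kappa\big(\mathrm{law}(A^*_{(i,e)}\mid D,e)\big).
$$
For $h=(x^1,\dots,x^L)$, define
$$
\mu(h)=\frac1L\sum_{l=1}^LN\big(x^l\cdot\bar w_e/\sqrt d,\ 1-f\big).
$$
By (9) and convexity of $\kappa$, the information is at least $s/2-\mathrm E\kappa(\mu(h))-o(1)$.

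Although each $x^l$ is independent of $D^-$, the tuple $h$ need not be. Let $\tilde h$ be an independent copy of $h$. We claim that
$$
\mathrm E\kappa(\mu(h))\le\mathrm E\kappa(\mu(\tilde h))+o(1).\tag{10}
$$

Let $N=\lceil M/\sqrt J\rceil$. Draw $H=(h_1,\dots,h_N)$ i.i.d. from $\mathrm{law}(h\mid D^-)$, conditionally independently of $U$. Then
$$
I(H;D^-)\le NL\,I(u_i;D)=O(NLd)=o(dM).
$$
For each fixed $l$, the array $(x_\iota^l)_{\iota\le N}$ has i.i.d. entries with law $\nu$ and is independent of $(U,D^-)$.

Take an integer $1\le\ell\le\sqrt J$. For each $\iota$, make $\ell d$ observations
$$
\sqrt s\,x_\iota^l\cdot w_e/\sqrt d+\xi .
$$
Each uses a fresh uniform $e\in a$, which is revealed, and a fresh uniform label $l$, which is hidden. There are $n'=N\ell d\le2dM$ observations in total.

This is a probe. Indeed, let $\Theta_l$ use label $l$ in every observation. It samples entries of a tensor whose first factor is $(x^l_\iota)_\iota$. For $k\ge2$, the counts in (5) are $O(d^2M)$ and $O(n'+N\ell^2d^2/M^{K-1})$. The latter is $O(dM)$ because $\ell d\le Jm^{K-1}\le M^{K-1}$. So each $\Theta_l$ is tame.

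Lemma 3(b) now gives $\Lambda(H)\le\Lambda(\tilde H)+\varepsilon_MdM$, with $0<\varepsilon_M\to0$. This is uniform in $\ell$, since it holds along every sequence of choices. Choose $\ell=\lceil\sqrt{J\varepsilon_M}\rceil$. Then
$$
n'=o(dM),\qquad \Lambda(H)\le\Lambda(\tilde H)+o(n').\tag{11}
$$

Divergence from a product law is at least the sum of the marginal divergences. Apply Lemma 5 with $O=H$ and $x=x_\iota^l$ for each $l$, and use (F4). This gives
$$
\Lambda(H)\ge n'\big(\mathrm E\kappa(\mu(h))-o(1)\big).
$$

For $\Lambda(\tilde H)$, use the chain rule. By convexity, each term is at most the expected value of $\kappa$ for a fresh signal from the same $\tilde h_\iota$, conditional on $D^-$, $\tilde H$, its position, and all the probe positions, labels and outputs.

Let $O$ collect $\tilde h_\iota$ and the probe variables belonging to $\iota$. Let $T$ collect those belonging to the other copies. Then $T$ is negligible by (11), and $I(\theta;O\mid D^-,T)\le C\ell d$. Each $\tilde x_\iota^l$ is independent of $(\theta,D^-,T)$. Lemma 5 and (F4) give
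$$
\Lambda(\tilde H)\le n'\big(\mathrm E\kappa(\mu(\tilde h))+o(1)\big).
$$
Together with (11), these two bounds prove (10).

*Step 4. Evaluation.* The vector $\bar w_e$ is independent of $\tilde h$, and its law is invariant under signed permutations. Apply a uniform signed permutation to it. Conditionally on everything except the signs, the covariance of $(\tilde x^l\cdot\bar w_e/\sqrt d)_{l\le L}$ has entries
$$
\frac1d\sum_r\bar w_{er}^2\,\tilde x^l_r\tilde x^{l'}_r .
$$
Over the permutation, such an entry has mean $(|\bar w_e|^2/d)(\tilde x^l\cdot\tilde x^{l'}/d)$ and expected variance $O(1/d)$. By (8), Lemma 4(a) and Lyapunov's theorem,
$$
\big(\tilde x^l\cdot\bar w_e/\sqrt d\big)_{l\le L}\Rightarrow\big(\sqrt{qf}\,\xi_0+\sqrt{(1-q)f}\,\xi_l\big)_{l\le L}.
$$
Let $M\to\infty$ and then $L\to\infty$. By (F4),
$$
\mathrm E\kappa(\mu(\tilde h))\to\mathrm E\kappa\big(N(\sqrt{qf}\,\xi_0,\,1-qf)\big)=s/2-\psi_s(qf).
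$$
With (10), this gives the lower bound. ∎

### A.7 Integration

Write $t=(\rho,t')$, where $\rho$ belongs to the blocks and $t'$ to the product cells. For almost every $t'$, the preceding results hold at almost every $(\tau,\rho)$. Fix such a $t'$, as small as we wish. Define
$$
F(\tau,\rho)=\sum_b\rho_b-2I_\infty(\tau,\rho,t'),\qquad \mathsf h(q)=-2\sum_j\int\lambda_j\psi_{s_j}(f_q),\qquad \mathsf c(q)=2\sum_b\beta_b\varphi(q_b).
$$
Add the observations one at a time. Proposition 1, Lemma 4(b) and dominated convergence give
$$
\partial_\tau F=\mathsf h(\nabla_\rho F)\quad\text{almost everywhere}.
$$
By (F1), $F(0,\rho)=F_0(\rho)+O(|t'|)$, where
$$
F_0(\rho)=\max_q\{\rho\cdot q-\mathsf c(q)\}.
$$
This maximum is attained where $\rho_b=\beta_b\varrho(q_b)$.

All second derivatives of $F$ in $\rho$ are nonnegative as distributions, because the $f_c^M$ are monotone. All first and second derivatives of $\mathsf h$ are nonnegative on the unit cube, because $-\psi_s$ is increasing and convex.

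Mollify $F$ with a one-sided kernel to obtain $F^\varepsilon$. The residual $\partial_\tau F^\varepsilon-\mathsf h(\nabla_\rho F^\varepsilon)$ tends to zero locally in $L_1$.

Let $G$ be a nonnegative $C^1$ vector field on the unit cube, all of whose partial derivatives are nonnegative. Solve
$$
\dot\rho(\tau)=G(q(\tau)),\qquad q(\tau)=\nabla_\rho F^\varepsilon(1-\tau,\rho(\tau)),\qquad\rho(0)=y .
$$
The velocity field has nonnegative divergence. By Liouville's formula, the flow does not decrease volume. Hence the integral of the absolute residual along a trajectory, averaged over $y$ in a fixed small cube at the origin, tends to zero with $\varepsilon$.

Choose a trajectory no worse than this average, and differentiate $F^\varepsilon(1-\tau,\rho(\tau))$. Taking $t'$, the cube and then $\varepsilon$ small, we obtain a path $q(\cdot)$ for which
$$
-2I_\infty(1,0)=F_0\Big(\int_0^1G(q)\,d\tau\Big)+\int_0^1\big[\mathsf h(q)-G(q)\cdot q\big]d\tau\tag{12}
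$$
up to an arbitrarily small error. We use two choices of $G$.

First fix $q^*$ and take $G(q)=\int_0^1\nabla\mathsf h(q^*+y(q-q^*))\,dy$. Then $\mathsf h(q)-G(q)\cdot(q-q^*)=\mathsf h(q^*)$. Since $F_0(\rho)\ge\rho\cdot q^*-\mathsf c(q^*)$, the right side of (12) is at least $\mathsf h(q^*)-\mathsf c(q^*)$.

Next take $G_b(q)=\beta_b\varrho(\bar q_b)$, where $\bar q=(1-\delta)q$. Then
$$
F_0(G(q))=G(q)\cdot\bar q-\mathsf c(\bar q)\le G(q)\cdot q-\mathsf c(\bar q).
$$
By convexity of $F_0$, the right side of (12) is at most $\sup(\mathsf h-\mathsf c)+C\delta$.

Therefore $-2I_\infty(1,0)=\sup(\mathsf h-\mathsf c)$. This proves (1) and Theorem 1. ∎

## Appendix B. Proofs of Lemma 1, Theorem 2 and Corollary 1

### B.1 Proof of Lemma 1

Call $q$ an *$\eta$-minimizer* if $\Phi_\alpha(q)\le\mathcal I(\alpha)+\eta$. For such a $q$,
$$
\mathcal I(\alpha\pm\delta)\le\mathcal I(\alpha)+\eta\pm\delta\int p\,\psi(f_q).
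$$
Thus $\int p\,\psi(f_q)\to\mathcal I'(\alpha)$ uniformly over $\eta$-minimizers as $\eta\to0$.

The function $\psi(\prod_kq_k)$ has nonpositive mixed derivatives, so
$$
\Phi_\alpha(q\vee q')+\Phi_\alpha(q\wedge q')\le\Phi_\alpha(q)+\Phi_\alpha(q').\tag{13}
$$
If $q$ and $q'$ are $\eta$-minimizers, their maximum and minimum are therefore $2\eta$-minimizers. Since $-\psi'$ is bounded below by a positive constant,
$$
\int p\,|f_q-f_{q'}|\le\int p\,(f_{q\vee q'}-f_{q\wedge q'})\to0 .
$$
Completeness of $L_1(p)$ gives $f_\alpha$. We also obtain $\mathcal I'(\alpha)=\int p\,\psi(f_\alpha)$. ∎

### B.2 Proof of Theorem 2

If a functional differs uniformly from $\Phi_\alpha$ by $O(\varepsilon)$, its near-minimizers are $O(\varepsilon)$-minimizers of $\Phi_\alpha$. By Lemma 1, the first-order changes in (1) used below are obtained by evaluating the perturbation at $f_\alpha$.

*Step 1. In-sample risk.* The information is concave in $s=\sigma^{-2}$, with derivative $\frac n2\mathrm E\|\hat A-A^*\|_n^2$. Its normalized limit has derivative
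$$
\frac\alpha2\int p\,\frac{1-f_\alpha}{1+s(1-f_\alpha)} .
$$
Derivatives of concave functions converge wherever the limit is differentiable. Hence $\mathrm E\|\hat A-A^*\|_n^2\to R_{\rm in}(\alpha)$.

*Step 2. Out-of-sample risk.* For a measurable weight $0\le\chi\le1$, put $R_M^\chi=\mathrm E[\chi(\zeta)(\hat A-A^*)^2_{e(\zeta)}]$. A *weak batch* is formed by drawing $\lfloor\varepsilon dM\rfloor$ points $\zeta$, keeping each with probability $\chi(\zeta)$, and observing the kept entries at signal-to-noise ratio $s<\sigma^{-2}$.

Add a weak batch to either $n$ or $n-\lfloor\varepsilon dM\rfloor$ ordinary observations. By (1), in both cases the limiting information gain divided by $dM$ is
$$
\varepsilon\int\chi p\,\psi_s(f_\alpha)+o(\varepsilon).
$$
In the first case, (F1) bounds the normalized gain above by $\varepsilon sR_M^\chi/2$.

In the second case, the data other than one weak observation can be simulated from $n-1$ ordinary observations. That one observation reduces the mean squared error of its entry by at most $Cs$, by (F1). So the normalized gain is at least $\varepsilon s(R_M^\chi-Cs)/2-o(1)$.

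Let $M\to\infty$, then $\varepsilon\to0$, then $s\to0$. We obtain $R_M^\chi\to\int\chi p\,(1-f_\alpha)$.

*Step 3. The predictive law.* The information is concave in the sample size, so $I(U;Y\mid D_n,\zeta)\to\mathcal I'(\alpha)$. The expected divergence in the theorem equals
$$
\int p\,\psi(f_\alpha)+\frac12\,\mathrm E\frac{(\hat A-A^*)_{e(\zeta)}^2-(1-f_\alpha(\zeta))}{\sigma^2+1-f_\alpha(\zeta)}-I(U;Y\mid D_n,\zeta).
$$
It tends to zero by Step 2.

*Step 4. Typical true tensors.* Let $\mathcal E$ be events determined by $U$, with probabilities bounded below. We show that (1) also holds for the prior conditioned on $\mathcal E$. The reduction to a grid is unchanged. In the notation of Lemma 3,
$$
I(U;D)=\mathrm E\big[\tfrac12|\Psi(U)|^2-\mathcal L(z)\big].
$$
The information under the conditioned prior is the same expectation conditional on $\mathcal E$, minus a divergence that is at most $\log(1/\Pr(\mathcal E))$.

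Apply Lemma 3(a) with $H=\mathbf 1_{\mathcal E}$. Convexity gives
$$
|\mathcal L(z)-\mathcal L(\hat z)|\le\big(|\nabla\mathcal L(z)|+|\nabla\mathcal L(\hat z)|\big)\,|z-\hat z| .
$$
So replacing $(U,\xi)$ by $(\hat U,\hat\xi)$ changes the integrand by $o(dM)$ in $L_1$. The new integrand is independent of $\mathcal E$, which proves the claim.

Steps 1 and 2 use only (1) and bounded fourth moments. The Bayes risks under the conditioned prior therefore have the same limits.

Let $R_M(U)$ be either conditional risk in the theorem, and let $R$ be its claimed limit. We have shown that $\mathrm E[R_M(U)\mid\mathcal E]\ge R-o(1)$. It follows that $\Pr(R_M(U)<R-\delta)\to0$ for every $\delta>0$. Since $R_M\ge0$ and $\mathrm ER_M\to R$, convergence holds in $L_1$.

*Step 5. The design-free bound.* Given $q$, define $q'$ by $1-q_k'=(1-q_k)/(2K)$. By (F1), $\varphi'(y)\le1/(2(1-y))$, so $\varphi(q_k')-\varphi(q_k)\le\frac12\log(2K)$. Also $1-f_{q'}\le(1-f_q)/2$, which gives
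$$
\psi(f_q)-\psi(f_{q'})\ge\frac{1-f_q}{4(\sigma^2+1-f_q)} .
$$
Along a minimizing sequence, $\Phi_\alpha(q')\ge\Phi_\alpha(q)-o(1)$. This yields the bound on $R_{\rm in}$. ∎

### B.3 Proof of Corollary 1

As in Section A.1, we may take each $q_k$ constant. The function $y\mapsto\varphi(\exp y)$ is convex, so we may replace the $q_k$ by their geometric mean. This gives the scalar problem.

A value $q>0$ improves on $q=0$ exactly when the ratio defining $\alpha_c$ is less than $\alpha$. Since $K\ge3$, this ratio diverges at both endpoints. This proves part 1.

On $[0,1]$ we have $\exp(q)\le1+q+q^2$. Hence
$$
-\log(1-q^K)\le-\log(1-q)-q,
$$
and $\alpha_c>1$. Letting $\sigma\to0$ and then $q\to1$ in the ratio proves part 2.

In both limits of part 3, the minimum of $\varphi(q)+\alpha\psi(q^K)$ is eventually smaller than every value on $[0,1-\delta]$, for any fixed $\delta>0$. So minimizers tend to one. The stationarity equation reads
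$$
\frac{\sigma^2+1-q^K}{1-q^K}=\alpha\,\frac{Kq^{K-2}(1-q)}{1-q^K}=\alpha(1+o(1)),
$$
which proves part 3. ∎

## Appendix C. Proof of Theorem 3

Couple factors with laws $\nu$ and $\nu_j$ optimally, entry by entry. The corresponding tensor entries differ by at most $KW_2^2(\nu,\nu_j)$ in mean square. By convexity, the divergence from the true law of $D_n$ to its law under the hierarchical prior is at most
$$
(d+j)\log2+\frac{nK}{2\sigma^2}W_2^2(\nu,\nu_j).
$$
Since $j$ is arbitrary, this divergence is $o(n)$.

Fix $\varepsilon$. By the chain rule and Pinsker's inequality, replacing the hierarchical predictive laws in $\tilde A^\varepsilon$ by the true ones changes it by $o(1)$ in mean square. Removing the clipping then changes it by at most $C\varepsilon$ in root mean square. By convexity, the resulting average has risk at most the Bayes risk with $\lceil(1-\varepsilon)n\rceil$ observations.

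Lemma 1 shows that $R_{\rm out}(\alpha')\to R_{\rm out}(\alpha)$ as regular $\alpha'$ approach a regular $\alpha$. Hence $\tilde R\le R_{\rm out}(\alpha)$. Bayes optimality gives the reverse inequality.

For the comparison, $\mathrm{mmse}(\rho)\le1/(1+\rho)$ implies that $\varphi^{\rm Gauss}-\varphi$ is nondecreasing. As in (13),
$$
\Phi_{\alpha'}^{\rm Gauss}(q\wedge q')+\Phi_{\alpha'}(q\vee q')\le\Phi_{\alpha'}^{\rm Gauss}(q)+\Phi_{\alpha'}(q').
$$
Let $\alpha'$ be regular for both laws, and take minimizing sequences on the right. Then $q\vee q'$ is a minimizing sequence for $\Phi_{\alpha'}$. Thus $f_{\alpha'}\ge f_{\alpha'}^{\rm Gauss}$ almost everywhere with respect to $p$. Letting $\alpha'\uparrow\alpha$ proves the second assertion. ∎

## Appendix D. Auxiliary lemmas

**(F1) Gaussian channels** (Guo et al., 2005, 2011). For a square-integrable vector $V$ and side information $T$, the function $s\mapsto I(V;\sqrt sV+\xi\mid T)$ is concave, with derivative
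$$
\tfrac12\,\mathrm E\big|V-\mathrm E[V\mid T,\sqrt sV+\xi]\big|^2 .
$$
For scalar $V$, the information is at most $\frac12\log(1+s\,\mathrm E\,\mathrm{Var}(V\mid T))$. If $V$ has all moments, its mean squared error is continuously differentiable in $s$, with derivative $-\mathrm E[\mathrm{Var}(V\mid T,\sqrt sV+\xi)^2]$. In particular, $\varrho$ is increasing and $C^1$. Linear estimation gives $\mathrm{mmse}(\rho)\le1/(1+\rho)$.

**(F2) Sequential coupling.** Let $X_1,\dots,X_N$ be independent, each with law $\nu$ or $N(0,1)$. If $I(X;H)=o(N)$, there is a copy $\hat X$ of $X$ with $\mathrm E|X-\hat X|^2=o(N)$, such that $\hat X_{>j}$ is independent of $(H,X_{\le j})$ for every $j\ge0$.

*Proof.* We use the construction of Marton (1996) and Talagrand (1996). Given $H$ and the earlier pairs, couple $\mathrm{law}(X_j\mid H,X_{<j})$ optimally with the marginal law of $X_j$. This gives the stated independence. For sub-Gaussian $\nu$, Bolley and Villani (2005) prove that
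$$
W_2^2(\mu,\nu)\le C\big(\mathrm{KL}(\mu\|\nu)+\sqrt{\mathrm{KL}(\mu\|\nu)}\big).
$$
The chain rule and Cauchy–Schwarz bound the total cost by $C\big(I(X;H)+\sqrt{NI(X;H)}\big)$. ∎

**(F3) Selection bias** (Xu and Raginsky, 2017, Lemma 1, combined with McDiarmid's inequality). Let $\mathcal X$ have $n$ independent coordinates. Suppose that changing one coordinate changes $g(h,\mathcal X)$ by at most $C$, for every $h$. For an independent copy $\tilde H$ of $H$,
$$
\big|\mathrm Eg(H,\mathcal X)-\mathrm Eg(\tilde H,\mathcal X)\big|\le C\sqrt{n\,I(H;\mathcal X)} .
$$

**(F4) Continuity of the output divergence.** For $V\sim\mu$ on $\mathbb R$, define
$$
\kappa(\mu)=\mathrm{KL}\big(\mathrm{law}(\sqrt sV+\xi)\,\|\,N(0,1)\big)=\tfrac s2\mathrm EV^2-I(V;\sqrt sV+\xi).
$$
This functional is convex and lies between $0$ and $\frac s2\mathrm EV^2$. It is weakly continuous on each compact set $\{\mu:\mathrm EV^4\le C\}$ (Wu and Verdú, 2012). Consequently, suppose two sequences of random laws have bounded expected fourth moments and their bounded-Lipschitz distance tends to zero in probability. Then their expected values of $\kappa$ differ by $o(1)$.
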